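# When do relative investors with price impact have a Nash equilibrium?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the game of Bäuerle and Göll, in which $n$ investors with relative performance concerns shift the drift of a stock by a function $g$ of their mean position. Under CARA utility we prove that a constant Nash equilibrium exists for every continuous increasing $g$ whose asymptotic slope is below the critical parameter of the linear model. Neither concavity of $g$ nor symmetry of the investors is needed, and the growth bound is optimal. In particular, increasing sublinear impact never destroys existence. For linear impact at the critical parameter, no bounded equilibrium exists. If the investors observe an independent Brownian motion, we show that an equilibrium nevertheless exists if and only if their risk tolerances are not all equal. Under CRRA utility, an arbitrarily small increasing impact can remove all constant equilibria.

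**Key words:** Portfolio game; Price impact; Relative investor; Aggregative game; Sunspot equilibrium

**JEL subject classifications:** C62, C73, G11

## 1. Introduction

This paper is about the existence of Nash equilibria in the portfolio game of Bäuerle and Göll [2]. There, $n$ investors compare their wealth with that of their competitors, and their mean position $\bar\pi$ adds $g(\bar\pi)$ to the drift of the stock. For CARA investors, [2] describes two situations in which best responses exist but an equilibrium may be missing. For increasing sublinear $g$, existence is said to depend on the choice of $g$, and one example is solved numerically. For $g(y)=\alpha y$, there is one critical slope $\alpha_0$ without a constant equilibrium.

We ask whether existence really fails in these two situations. In the first it never does. A constant equilibrium exists whenever $g$ is continuous and nondecreasing with
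$$\limsup_{|y|\to\infty} g(y)/y<\alpha_0, \tag{1.1}$$
and this bound is optimal for every choice of the parameters. In the second situation, a public signal unrelated to the stock restores existence exactly when the risk tolerances are not all equal.

Two lines of research are related to these results. The first concerns portfolio games. Relative performance criteria without price impact are treated in [8, 13], and [9] shows that equilibria can fail to exist under trading constraints. A drift that depends on the position of a single investor appears in [5, 7]. Recently, [19] solved a mean field game with random coefficients and linear impact below the critical level. We know of no existence theorem for the game of [2] with nonlinear or critical impact. For execution games, [3] proves that private randomization cannot restore existence. Our second result shows that public randomization can do so in the present game. It gives a sunspot equilibrium in the sense of [4]. That public signals can restore existence in dynamic games was shown in a different setting in [10].

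The second line concerns aggregative games, since constant equilibria are those of a Cournot game with increasing price and heterogeneous quadratic costs. Without quasi-concavity, existence is known for identical convex costs [14, 16], also with different capacities [12], for monotone best replies [6, 15], and for two players when one reply is continuous and increasing and the other has no downward jumps [1]. None of these conditions holds here in general. We borrow the parametrization by the aggregate from [15, 17] and the use of upward jumps from [14, 16, 18]. The new ingredient is Lemma 3.2: a best reply of the most risk tolerant investor generates globally optimal replies for all the others.

Section 2 describes the market and reduces the search for bounded equilibria to a static game. Section 3 proves existence under (1.1) and shows that its assumptions are needed. Section 4 treats the critical slope, and Section 5 treats CRRA utility.

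## 2. Price impact market

Fix $T>0$ and a filtered probability space that satisfies the usual conditions and carries a Brownian motion $W$. The bond has price 1. Investor $i\in\{1,\dots,n\}$, $n\ge2$, holds the amount $\pi^i_t$ in a stock with dynamics
$$dS_t=S_t\big(P(\bar\pi_t)\,dt+\sigma\,dW_t\big),\qquad P=\mu+g,\qquad \bar\pi=\frac1n\sum_{j=1}^n\pi^j .$$
Here $\mu,\sigma>0$, and $g$ is continuous and of at most linear growth, with $g(0)=0$. Her wealth satisfies $dX^i=\pi^i\,dS/S$, and she maximizes
$$\mathbb E\Big[-\exp\Big(-\frac1{\delta_i}\Big(X^i_T-\frac{\theta_i}{n}\sum_{j\ne i}X^j_T\Big)\Big)\Big],\qquad \delta_i>0,\quad\theta_i\in[0,1].$$
Initial wealth is deterministic, so this is the same as minimizing $\mathbb E[e^{-G^i_T}]$, where
$$G^i_t=\frac1{\delta_i}\int_0^t\varphi^i_s\big(P(\bar\pi_s)\,ds+\sigma\,dW_s\big),\qquad \varphi^i=\pi^i-\frac{\theta_i}n\sum_{j\neq i}\pi^j .$$

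Strategies belong to the vector space $\mathcal A$ of progressively measurable processes $f$ with $\mathbb E\exp(c\int_0^Tf^2dt)<\infty$ for all $c>0$. For $f\in\mathcal A$, the process $\mathcal E_t(f)=\exp(\int_0^tf\,dW-\frac12\int_0^tf^2ds)$ is a martingale with moments of all orders. A profile in $\mathcal A^n$ is a *Nash equilibrium* if no investor gains by a unilateral deviation within $\mathcal A$.

**Remark 2.1.** Some integrability is needed to exclude doubling strategies, even for $g=0$. Our constant equilibria remain optimal against every deviation for which $\mathcal E(-\sigma\varphi^i/\delta_i)$ is a martingale.

Label the investors so that $\delta_1=\max_i\delta_i$, and put
$$K_i=\frac{n\sigma^2}{\delta_i},\qquad \hat\theta=\sum_{j=1}^n\frac{\theta_j}{n+\theta_j}<1,\qquad \rho_i=\frac{n}{(n+\theta_i)(1-\hat\theta)}\ge1 .$$
We describe a profile by the relative positions $q_i=\varphi^i/n$ and write $y=\bar\pi$. Solving for $\pi^i$ and averaging gives
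$$\pi^i=\frac n{n+\theta_i}(nq_i+\theta_iy),\qquad y=\sum_{i=1}^n\rho_iq_i . \tag{2.1}$$
Hence $\pi\mapsto q$ is a linear bijection. A unilateral deviation of investor $i$ changes $q_i$ and $y$ by the same amount.

For $\beta<K_1$ let $H(\beta)=\sum_i\rho_i/(K_i-\beta)$. The critical parameter of [2, Section 3.2] is the unique solution of
$$\alpha_0H(\alpha_0)=1,\qquad 0<\alpha_0<K_1/2 . \tag{2.2}$$
Finally, for $K>0$ define
$$U_K(c,x)=xP(c+x)-\tfrac K2x^2,\qquad \mathcal B_K(c)=\operatorname*{argmax}_{x\in\mathbb R}U_K(c,x).$$

**Lemma 2.2.**

a) A constant profile is a Nash equilibrium if and only if $q_i\in\mathcal B_{K_i}(y-q_i)$ for all $i$.

b) If there is a Nash equilibrium with bounded components, then there is a constant one.

*Proof.* We use the change of measure from [2, Proposition 4.2]. With $F_i(\pi)=\frac n{\delta_i}U_{K_i}(y-q_i,q_i)$, we have
$$e^{-G^i_t}=\mathcal E_t(-\sigma\varphi^i/\delta_i)\exp\Big(-\int_0^tF_i(\pi_s)\,ds\Big). \tag{2.3}$$
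The first factor has mean 1. So a constant strategy is optimal against constant opponents exactly when it maximizes $F_i$. This proves a).

For b), let $\pi$ be an equilibrium with values in a compact set, and suppose that no constant equilibrium exists. By a) and compactness, there are $\varepsilon>0$ and a finite set $\Xi\subset\mathbb R$ such that the gains
$$\Gamma_i(\pi)=\max_{x\in\Xi\cup\{\pi^i\}}F_i(x,\pi^{-i})-F_i(\pi)$$
satisfy $\sum_i\Gamma_i\ge\varepsilon$ on that compact set. For any bounded profile, the ratio $\mathcal E_T/\mathcal E_{T-h}$ in (2.3) has conditional mean 1 and conditional variance $O(h)$. Therefore
$$\mathbb E\big[e^{-(G^i_T-G^i_{T-h})}\,\big|\,\mathcal F_{T-h}\big]=1-\mathbb E\Big[\int_{T-h}^TF_i\,dt\,\Big|\,\mathcal F_{T-h}\Big]+O(h^{3/2}).$$
Let investor $i$ switch on $(T-h,T]$ to a measurable maximizer in the definition of $\Gamma_i$. This does not benefit her, so $\mathbb E[e^{-G^i_{T-h}}\int_{T-h}^T\Gamma_i\,dt]\le O(h^{3/2})$. Summing over $i$ gives
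$$\varepsilon h\,\mathbb E\big[\min_i\min_{t\le T}e^{-G^i_t}\big]\le O(h^{3/2}),$$
which is false for small $h$. ∎

## 3. Equilibria under CARA utility with nonlinear price impact

### 3.1. Solution

In this subsection $g$ is nondecreasing. Up to and including Theorem 3.5 the sign of $\mu$ plays no role. We may therefore use the reflection $P\mapsto-P(-\,\cdot)$, which exchanges long and short positions.

The first lemma provides a substitute for the derivative of $g$.

**Lemma 3.1.** Let $q\in\mathcal B_K(c)$, $y=c+q$ and $p=P(y)$. Then $p=(K-\beta)q$ for some $\beta\in[0,K/2]$.

*Proof.* If $q=0$, then $xP(c+x)\le Kx^2/2$ for all $x$, so $p=0$. If $q\neq0$, comparison with $x=0$ gives $p/q\ge K/2$. For $x=(1+s)q$ with $s>0$, monotonicity gives $xP(c+x)\ge xp$. Hence $xp-Kx^2/2\le qp-Kq^2/2$, and letting $s\downarrow0$ yields $p/q\le K$. ∎

Put $R(h)=P(y+h)-p-\beta h$. Whenever $p=(K-\beta)q$, expanding the payoff gives
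$$U_K(y-q,q+h)-U_K(y-q,q)=(q+h)R(h)-(K/2-\beta)h^2 . \tag{3.1}$$

**Lemma 3.2.** In the situation of Lemma 3.1, let $K'\ge K$ and $q'=p/(K'-\beta)$. Then $q'\in\mathcal B_{K'}(y-q')$.

*Proof.* If $q=0$, then $q'=0$ and $U_{K'}(y,\cdot)\le U_K(y,\cdot)\le0$. By reflection we may now assume $q>0$, so that $0<q'\le q$. Consider a deviation $x=q'+h$.

If $x\ge0$, then $0\le q'+h\le q+h$. By (3.1) and the optimality of $q$,
$$(q'+h)R(h)\le\max\{0,(q+h)R(h)\}\le(K/2-\beta)h^2\le(K'/2-\beta)h^2 .$$
By (3.1) for $(K',q')$, the deviation is not profitable.

If $x<0$, put $\tilde x=K'x/K\le x$. Then $P(y-q+\tilde x)\le P(y-q'+x)$ and $K\tilde x=K'x<0$. Consequently,
$$\begin{aligned}K'U_{K'}(y-q',x)&\le KU_K(y-q,\tilde x)\le KU_K(y-q,q)\\&=\tfrac12(p^2-\beta^2q^2)\le\tfrac12(p^2-\beta^2q'^2)=K'U_{K'}(y-q',q').\qquad∎\end{aligned}$$

From now on assume (1.1), take $K=K_1$, and write $U=U_K$ and $\mathcal B=\mathcal B_K$. Since $\alpha_0<K/2$, we have $U(c,x)\to-\infty$ as $|x|\to\infty$, locally uniformly in $c$. Thus $\mathcal B$ has nonempty values, is locally bounded and has a closed graph. Let $\bar q(c)=\max\mathcal B(c)$.

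**Lemma 3.3.** The function $c\mapsto c+\bar q(c)$ is nondecreasing.

*Proof.* Let $c<c'$, $q=\bar q(c)$, $q'=\bar q(c')$, $y=c+q$ and $y'=c'+q'$. Suppose that $h=y-y'>0$. Adding the inequalities $U(c,q)\ge U(c,q-h)$ and $U(c',q')\ge U(c',q'+h)$ gives
$$P(y)-P(y')\ge Kh .$$

If $q'\ge0$, then $P(y')\ge0$ by Lemma 3.1, and so
$$U(c',q'+h)-U(c',q')\ge hP(y')+Kh^2/2>0.$$
If $q\le0$, then $P(y)\le0$, and so
$$U(c,q-h)-U(c,q)\ge-hP(y)+Kh^2/2>0.$$
Both cases contradict optimality. If $q'<0<q$, monotonicity of $P$ gives
$$U(c',q)\ge U(c,q)\ge U(c,q')\ge U(c',q').$$
Then $q\in\mathcal B(c')$, which contradicts the maximality of $q'$. ∎

On the cone of pairs $(p,q)$ with $p=(K-\beta)q$ and $\beta\in[0,K/2]$, define $Q_i(p,q)=p/(K_i-\beta)$. Then $Q_1=q$, each $Q_i$ has the sign of $q$, $|Q_i|\le|q|$, and
$$\frac1{Q_i}=\frac1q+\frac{K_i-K}{p}\qquad(q\ne0).$$
So $Q_i$ is continuous on the cone, and it does not decrease when $p$ and $q$ both weakly increase. For $q\in\mathcal B(c)$, with $y=c+q$ and $p=P(y)$, put
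$$\Psi(c,q)=pH(\beta)-y=(\rho_1-1)q+\sum_{i\ge2}\rho_iQ_i(p,q)-c . \tag{3.2}$$
Since $\rho_1\ge1$ and $P$ is nondecreasing, *$\Psi(c,\cdot)$ is nondecreasing on $\mathcal B(c)$.*

**Lemma 3.4.** There are $c_-<0<c_+$ such that $\Psi(c_-,\cdot)\ge0$ on $\mathcal B(c_-)$ and $\Psi(c_+,\cdot)\le0$ on $\mathcal B(c_+)$.

*Proof.* By reflection it suffices to find $c_+$. Suppose that every $c>0$ admits $q\in\mathcal B(c)$ with $\Psi(c,q)>0$. By (3.2), such a $q$ is positive, and then $p>0$. In particular $P$ is eventually positive, so $v(c)=\max_xU(c,x)>0$ for large $c$.

Choose $\alpha\in(0,\alpha_0)$ with $P(y)\le\alpha y$ for large $y$. For large $c$ we get $y<pH(\beta)\le\alpha yH(\beta)$, and hence $\beta>\alpha_0$ by (2.2). Let $\omega(\beta)=\beta/(2\sqrt{K/2-\beta})$, which is strictly increasing on $[0,K/2)$. For large $c$,
$$v(c)\le\alpha q(c+q)-\tfrac K2q^2\le\omega(\alpha)^2c^2 . \tag{3.3}$$

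On the other hand, $v(c)+Kc^2/2$ is a supremum over $y$ of affine functions of $c$ with slopes $Ky-P(y)$. Thus $v$ is locally Lipschitz, and $v'(c)=Kq-p=\beta q$ almost everywhere. Since $v(c)=(K/2-\beta)q^2$, it follows that
$$(\sqrt v)'(c)=\omega(\beta)>\omega(\alpha_0)$$
for almost all large $c$. Integrating contradicts (3.3). ∎

**Theorem 3.5.** If $g$ is continuous and nondecreasing and satisfies (1.1), then a constant Nash equilibrium exists.

*Proof.* Let $\psi(c)=\Psi(c,\bar q(c))$. By Lemma 3.3, the one-sided limits of $\bar q$ exist and satisfy $\bar q(c-)\le\bar q(c)\le\bar q(c+)$. They belong to $\mathcal B(c)$ because the graph is closed. Since $\Psi$ is continuous on this graph and nondecreasing in its second argument,
$$\psi(c-)\le\psi(c)\le\psi(c+)\qquad\text{for all }c.$$

Put $c^*=\sup\{c\in[c_-,c_+]:\psi(c)\ge0\}$. Either the supremum is attained or $\psi(c^*-)\ge0$, so $\psi(c^*)\ge0$. Either $c^*=c_+$ or $\psi(c^*+)\le0$, so $\psi(c^*)\le0$.

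Let $y=c^*+\bar q(c^*)$ and $q_i=Q_i(P(y),\bar q(c^*))$. The equation $\psi(c^*)=0$ says that $y=\sum_i\rho_iq_i$. By (2.1), the profile with relative positions $q_i$ therefore has mean $y$. Lemma 3.2 gives $q_i\in\mathcal B_{K_i}(y-q_i)$ for every $i$, and Lemma 2.2 a) finishes the proof. ∎

For concave impact, one scalar equation determines an equilibrium.

**Corollary 3.6.** Assume in addition that $g$ is odd, and concave and differentiable on $(0,\infty)$. Then there is exactly one constant equilibrium with positive mean position. It is given by
$$\pi^{i,*}=\frac n{n+\theta_i}\Big(\frac{n\delta_i(\mu+g(y))}{n\sigma^2-\delta_ig'(y)}+\theta_iy\Big),$$
where $y$ is the unique positive solution of $y=(\mu+g(y))H(g'(y))$ with $g'(y)\le K_1/2$.

*Proof.* We have $U(0,x)>U(0,-x)$ for $x>0$, and $P(0)\neq0$. Hence $\bar q(0)>0$ and $\psi(0)>0$. The preceding proof works with $c_-=0$, and Lemma 3.3 then gives $y\ge\bar q(0)>0$.

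In any constant equilibrium with $y>0$, the first order conditions read $q_i=P(y)/(K_i-g'(y))$, and $g'(y)\le K_1/2$ by Lemma 3.1. The formulas follow from (2.1). Uniqueness holds because $H(g'(y))P(y)/y$ is strictly decreasing on $\{y>0:g'(y)\le K_1/2\}$. ∎

**Remark 3.7.** The corollary covers $g(y)=\alpha\operatorname{sgn}(y)|y|^\gamma$ for all $\alpha>0$, all $\gamma\in(0,1)$ and all market and preference parameters. The failure of existence mentioned in [2, Example 4.4] can therefore occur only for $\gamma=1$.

### 3.2. Influence of the shape of $g$

The bound (1.1) cannot be relaxed, even for concave impact.

**Proposition 3.8.** For arbitrary parameters and every $\alpha\ge\alpha_0$, the game with
$$g(y)=\alpha y+\max\{-2\mu,\min\{K_1y,2\mu\}\}$$
has no Nash equilibrium with bounded components.

*Proof.* By Lemma 2.2 it suffices to exclude a constant equilibrium. In such an equilibrium, Lemma 3.1 gives $q_i=p/(K_i-\beta_i)$ with $\beta_i\in[0,K_i/2]$. Here $p\ne0$, since otherwise $y=0$ and $p=\mu$.

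In (3.1), let $h\to0$ with the sign of $q_i$. This shows that $\beta_i$ is at least a one-sided derivative of $g$ at $y$. Hence $\beta_i\ge\alpha$ for all $i$. Also $|y|\ge2\mu/K_1$, since otherwise $\beta_1\ge\alpha+K_1$. It follows that $|p|>\alpha|y|$, and so
$$|y|=|p|\sum_{i=1}^n\frac{\rho_i}{K_i-\beta_i}>\alpha_0H(\alpha_0)|y|=|y|,$$
a contradiction. ∎

The direction of the impact matters as well.

**Example 3.9.** Let $n=2$, $\sigma=1$, $\mu=3.3$, $\theta_1=\theta_2=0$, $\delta_1=8$ and $\delta_2=1/2$. Take the bounded nonincreasing function $g(y)=-\max\{-2.3,\min\{y,2.3\}\}$. Then $K_1=1/4$, $K_2=4$ and $y=q_1+q_2$.

Since $P\ge1$, best replies are positive. On $[0,\infty)$ we have $P(y)=\max\{3.3-y,1\}$, and the convex kink cannot be optimal. The first order conditions leave two candidates.

- At $q=(1.32,0.33)$, investor 1 has payoff $U=1.9602$, while $x=4$ gives her $2$.
- At $q=(4,0.25)$, she has payoff $2$, while $x=4/3$ gives her $31/15$.

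So there is no bounded equilibrium.

## 4. Equilibria under CARA utility with critical linear price impact

Let $g(y)=\alpha_0y$. There is no constant equilibrium by [2, Theorem 3.3], and hence no bounded one by Lemma 2.2. We now assume that the filtration carries a second process $B$ such that $(W,B)$ is a two-dimensional Brownian motion. The process $B$ enters neither the stock dynamics nor the preferences.

### 4.1. Characterization

Put $\eta=\mu/\sigma$ and
$$a_i=\frac{\alpha_0}{K_i}\in(0,\tfrac12),\qquad w_i=\frac{\rho_ia_i}{1-a_i},\qquad \kappa_i=\frac{1-2a_i}{(1-a_i)^2}\in(0,1).$$
By (2.2), $\sum_iw_i=1$. Moreover, $\kappa_i=\kappa_j$ if and only if $\delta_i=\delta_j$. To a profile we attach the processes
$$u^i=\frac{\sigma\varphi^i}{\delta_i},\qquad m=\frac{P(\bar\pi)}\sigma=\eta+\sum_{j=1}^n\rho_ja_ju^j,\qquad Z^i=(1-a_i)u^i-m .$$
Here $m$ is the market price of risk, and $Z^i$ measures the departure of investor $i$ from her static first order condition. Profiles in $\mathcal A^n$ correspond one-to-one to pairs $(m,Z)\in\mathcal A\times\mathcal A^n$ with
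$$w\cdot Z=-\eta . \tag{4.1}$$
So $m$ is unrestricted, but $Z$ cannot vanish.

Let $\lambda^i=m+a_iu^i=u^i-Z^i$ and
$$\xi^i_t=\int_0^tZ^i\,dW+\frac12\int_0^t\big(\kappa_i(m+Z^i)^2-(Z^i)^2\big)\,ds .$$
A deviation of investor $i$ replaces $(u^i,m)$ by $(u^i+h,m+a_ih)$ for some $h\in\mathcal A$. It turns $G^i_T=\int_0^Tu^i(m\,dt+dW)$ into
$$G^{i,h}_T=G^i_T+\int_0^Th\,(dW+\lambda^idt)+a_i\int_0^Th^2dt .$$
Since $2u^im-(\lambda^i)^2=\kappa_i(m+Z^i)^2-(Z^i)^2$, we obtain
$$e^{-G^{i,h}_T}=e^{-\xi^i_T}\,\mathcal E_T(-\lambda^i-h)\,\exp\Big(\big(\tfrac12-a_i\big)\int_0^Th^2dt\Big). \tag{4.2}$$
The next lemma is a form of the martingale optimality principle, as used in [11].

**Lemma 4.1.** A profile is a Nash equilibrium if and only if, for each $i$, the number $\mathbb E[e^{-\xi^i_T}\mathcal E_T(f)]$ does not depend on $f\in\mathcal A$.

*Proof.* Sufficiency follows from (4.2) and $a_i<1/2$.

For necessity, let $\mathbb Q$ have density proportional to $e^{-G^i_T}$. For bounded $h$ we may differentiate $\mathbb E[e^{-G_T^{i,sh}}]$ at $s=0$, because all exponential moments involved are finite. This gives $\mathbb E_{\mathbb Q}\int_0^Th\,(dW+\lambda^idt)=0$. By Lévy's theorem, $W^i=W+\int\lambda^idt$ is a $\mathbb Q$-Brownian motion.

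The density of $\mathbb Q$ is square integrable, so $f+\lambda^i$ satisfies Novikov's condition under $\mathbb Q$. Its stochastic exponential with respect to $W^i$ is $\mathcal E_T(f)/\mathcal E_T(-\lambda^i)$, which therefore has $\mathbb Q$-mean 1. By (4.2) with $h=0$, this says that $\mathbb E[e^{-\xi^i_T}\mathcal E_T(f)]=\mathbb E[e^{-G^i_T}]$. ∎

### 4.2. Solution

We will make each $e^{-\xi^i_T}$ the terminal value of a martingale driven by $B$ alone. The martingale is built from lotteries.

Let $\tau$ be a stopping time, $t_1\le T$ and $\ell>0$. On $\{\tau<t_1\}$, let $\tau'$ be the first time after $\tau$ at which
$$\varrho_t=\min\{t_1-t,\;W_t-W_\tau+\ell\}$$
vanishes. Lévy's modulus of continuity gives $\int_\tau^{\tau'}\varrho^{-2}dt=\infty$. Hence $\int_\tau^\cdot\varrho^{-1}dB$ reaches quadratic variation 1 before $\tau'$. Its value at that moment is standard normal given $\mathcal F_\tau$. Through the quantiles of this value we can draw a bounded random vector $I$ with any prescribed finitely supported $\mathcal F_\tau$-conditional law. We set $I=0$ on $\{\tau\ge t_1\}$.

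Call $I$ a *fair lottery on $(\tau,\tau']$* if $\mathbb E[e^{I^i}\mid\mathcal F_\tau]=1$ for all $i$. The martingale $\mathbb E[e^{I^i}\mid\mathcal F_t]$ then equals 1 up to $\tau$ and $e^{I^i}$ from $\tau'$ on. During the draw, it is a solution of the backward heat equation evaluated along the above integral and its quadratic variation. So it equals 1 plus a stochastic integral with respect to $B$.

Investors with equal $\delta_i$ will receive equal components of $Z$ and of all lotteries. For the construction we merge them and add their weights $w_i$. This leaves $N$ coordinates with distinct $\kappa_i$. We write $|\cdot|$ for the maximum norm.

**Lemma 4.2.** Let $N\ge2$. For each $\varepsilon>0$ there is $\Delta(\varepsilon)>0$ with the following property. Let $(t_0,t_1]\subset(0,T]$ have length $\Delta\le\Delta(\varepsilon)$, let $b\in[0,1]$ be $\mathcal F_{t_0}$-measurable, and put
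$$M=\Delta^{-1/2}\max_{t_0\le t\le t_1}|W_t-W_{t_0}|.$$
Then on $(t_0,t_1]$ there are processes $m,Z$ satisfying (4.1) and successive fair lotteries $J_0,\dots,J_{\nu-1}$, the first starting at $t_0$, such that
$$\int_{t_0}^{t_1} m^2dt=2b,\qquad\int_{t_0}^{t_1}|Z|^2dt\le\varepsilon,\qquad |J_j|\le\varepsilon,\qquad 1\le\nu\le1+M,$$
and
$$\xi_{t_1}-\xi_{t_0}+\sum_{j<\nu}J_j=(b-r)\kappa+\zeta,\qquad 0\le r\le\varepsilon(1+M),\qquad|\zeta|\le\varepsilon . \tag{4.3}$$

*Proof.* Choose $d\in\mathbb R^N\setminus\{0\}$ with $w\cdot d=0$. The function $s\mapsto\sum_iw_i\log(1+sd_i)$ is strictly concave, with maximum 0 at $s=0$. For small $\ell>0$ it takes the value $-\eta\ell$ at two points $s_-<0<s_+$, which tend to 0 with $\ell$.

A *coin* is the random vector $J=(\log(1+sd_i))_i$, where $s\in\{s_-,s_+\}$ has mean zero. It is fair, and $w\cdot J=-\eta\ell$ for both outcomes. With $\hat\kappa=\kappa/(w\cdot\kappa)$ we can therefore write
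$$J=-\eta\ell\hat\kappa+D,\qquad w\cdot D=0 .$$
Fix $\ell$ so small that $|J|\le\varepsilon$, $|D|\le\varepsilon/4$ and $2\eta\ell\le\varepsilon\,w\cdot\kappa$.

Let $V_t=(W_{t_0}-W_t)/\ell$ and $\tau_j=t_1\wedge\inf\{t\ge t_0:V_t=j\}$ for $j\ge0$. Let $\nu$ be the number of indices with $\tau_j<t_1$. For each such index, toss a coin $J_j=-\eta\ell\hat\kappa+D_j$ on $(\tau_j,\tau_{j+1}]$. Fix a smooth $\chi:\mathbb R\to[0,1]$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$. Define
$$m=\sqrt{2b/\Delta},\qquad Z_t=-\eta\hat\kappa+\frac1\ell\sum_{j<\nu}D_j\,\chi'(V_t-j-1)\,\mathbf 1_{(\tau_{j+1},\tau_{j+2}]}(t).$$
The process $Z$ is adapted, satisfies (4.1), and has a deterministic bound that does not depend on $\Delta$. By Itô's formula,
$$\int_{t_0}^{t_1}Z\,dW+\sum_{j<\nu}J_j=-\eta\ell(\nu-V_{t_1})\hat\kappa+\sum_{j<\nu}\big(1-\chi(V_{\tau_{j+2}}-j-1)\big)D_j+O(\Delta).$$
The constant in $O(\Delta)$ is deterministic, because the intervals $(\tau_{j+1},\tau_{j+2}]$ are disjoint. For $j\le\nu-3$ we have $V_{\tau_{j+2}}=j+2$. Hence at most two terms of the last sum are nonzero, and its norm is at most $\varepsilon/2$. The $dt$-part of $\xi_{t_1}-\xi_{t_0}$ equals $b\kappa+O(\sqrt\Delta)$, again with a deterministic constant.

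Put $r=\eta\ell(\nu-V_{t_1})/(w\cdot\kappa)$. Since $\tau_\nu=t_1$, we have $V_{t_1}\le\nu$, so $r\ge0$. If $\Delta\le\ell^2$, then $|V|\le M$, $\nu\le1+M$ and $r\le\varepsilon(1+M)$. The remaining bounds hold once $\Delta$ is small enough. ∎

The sign of $r$ is essential. A deficit in the direction $\kappa$ can be made up later by a period with large $m$.

**Theorem 4.3.** Let $g(y)=\alpha_0y$, and let the filtration carry the Brownian motion $(W,B)$. A Nash equilibrium exists if and only if $\delta_1,\dots,\delta_n$ are not all equal. In that case there is a continuum of equilibria, along which the certainty equivalents of all investors tend to infinity.

*Proof.* **Existence.** Let $N\ge2$.

*Step 1: correcting the error.* For $h\in(0,1]$, consider the $N+1$ points $(e^{-jh\kappa_i})_{i\le N}$, $j=0,\dots,N$. They are affinely independent, because the Vandermonde nodes $1,e^{-h\kappa_1},\dots,e^{-h\kappa_N}$ are distinct. Their barycenter $z(h)$ is thus interior to their convex hull.

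Choose $\varepsilon(h)\in(0,h]$ such that $(z^i(h)e^{\zeta^i})_i$ lies in this hull whenever $|\zeta|\le\varepsilon(h)$. Given such a $\zeta$, draw $\vartheta\in\{0,h,\dots,Nh\}$ with the barycentric coordinates of that point as probabilities. Then
$$I=-\vartheta\kappa-\zeta-\log z(h) \tag{4.4}$$
is fair. Moreover, $|\log z(h)|\le Nh$ and $|I|\le(N+1)h$.

*Step 2: the stages.* Choose $0=t_0<t_1<\dots\uparrow T$ and a summable sequence $h_k\in(0,1]$ with $t_k-t_{k-1}\le\Delta(\varepsilon(h_k))$. To do so, take final stages with $h=2^{-j}$, $j\ge1$, and total length at most $T/2$. Cover the remaining initial interval by finitely many stages with $h=1$.

Fix a number $\Theta_0\ge0$ and put $\vartheta_0=0$. In stage $k$, apply Lemma 4.2 with $\varepsilon=\varepsilon(h_k)$ and $b_k=\min\{\Theta_{k-1},1\}$. It yields $r_k$, $\zeta_k$ and $M_k$. Set
$$\Theta_k=\Theta_{k-1}-b_k+r_k+\vartheta_{k-1}\ge0 .$$
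Here $\vartheta_k$ and $I_k$ are given by (4.4) for $(h_k,\zeta_k)$. They are drawn together with the first coin of stage $k+1$, conditionally independently of it. The sum of $I_k$ and that coin is again a fair lottery.

Let $L^i$ be the product of the martingales of all lotteries. By (4.3) and (4.4),
$$\xi_{t_k}+\log L_{t_k}=(\Theta_0-\Theta_k)\kappa+\zeta_k-\sum_{j<k}\log z(h_j). \tag{4.5}$$

*Step 3: passing to the limit.* Put $\Sigma=\sum_kh_k(N+2+M_k)$. The $M_k$ are identically distributed with Gaussian tails. By Jensen's inequality, $\Sigma$ has all exponential moments. Since $\Theta_k\ge0$, we have $\sum_kb_k\le\Theta_0+\Sigma$. Therefore
$$\int_0^Tm^2dt\le2(\Theta_0+\Sigma),\qquad\int_0^T|Z|^2dt\le\sum_kh_k,\qquad\sup_{t<T}|\log L_t|\le\Sigma .$$
So $(m,Z)$ defines a profile in $\mathcal A^n$. The lotteries occupy disjoint time intervals, so $L^i-1$ is a stochastic integral with respect to $B$. As $L^i\le e^\Sigma$, it extends to a square integrable martingale on $[0,T]$ that is orthogonal to $W$.

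Finally, $\sum_kb_k<\infty$ forces $\min\{\Theta_k,1\}\to0$, and hence $\Theta_k\to0$. Letting $k\to\infty$ in (4.5) gives
$$e^{-\xi^i_T}=e^{-c_i}L^i_T,\qquad c_i=\Theta_0\kappa_i-\sum_{j\ge1}\log z^i(h_j),$$
and $c_i$ is deterministic. By orthogonality, $\mathbb E[L^i_T\mathcal E_T(f)]=1$ for all $f\in\mathcal A$. Lemma 4.1 shows that the profile is an equilibrium, with $\mathbb E[e^{-G^i_T}]=e^{-c_i}$. Varying $\Theta_0$ proves the last assertion.

**Nonexistence.** Let all $\kappa_i$ equal one number $\kappa$, and suppose that an equilibrium exists. We do not assume that it is symmetric. Put $\gamma=1-\kappa>0$, $v^i=m+Z^i$, and
$$L^i=\frac{e^{-\xi^i_T}}{\mathbb E[e^{-\xi^i_T}]},\qquad A^i=L^i\,\mathcal E_T(-m).$$
Up to an additive constant, $\log A^i=-\int_0^Tv^i(dW+m\,dt)+\frac\gamma2\int_0^T(v^i)^2dt$. Hence there are constants $C_i$ with
$$(A^i)^{-\gamma}\,\mathcal E_T(-m)=C_i\,\mathcal E_T(\gamma v^i-m). \tag{4.6}$$
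Lemma 4.1 gives $\mathbb E[A^j(A^i)^{-\gamma}]=C_i$ for all $i$ and $j$. Consequently,
$$\mathbb E\big[(A^i-A^j)\big((A^i)^{-\gamma}-(A^j)^{-\gamma}\big)\big]=0 .$$
Since $x\mapsto x^{-\gamma}$ is strictly decreasing, $A^i=A^j$. By (4.6), the martingales $\mathcal E(\gamma v^i-m)$ coincide, and so $v^i=v^j$.

Now (4.1) yields $Z^i=-\eta$. Hence $L^i\le Ce^{\eta W_T}$ for a constant $C$. For every constant $s$, Lemma 4.1 gives
$$1=\mathbb E[L^i\mathcal E_T(-s)]\le Ce^{\eta^2T/2-s\eta T},$$
which is false for large $s$. ∎

**Remark 4.4.** The nonexistence argument does not use $B$ and holds in every filtration.

## 5. Equilibria under CRRA utility with nonlinear price impact

As in [2, Section 5], let $\pi^i$ now be the invested fraction of wealth, so that $dX^i=X^i\pi^i\,dS/S$. Investor $i$ applies the CRRA utility with relative risk tolerance $\delta_i$ to $X^i_T\prod_{j\ne i}(X^j_T)^{-\theta_i/n}$. Put $b^i=\frac{\theta_i}n\sum_{j\ne i}\pi^j$.

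Split off a stochastic exponential as in (2.3), or take expectations directly if $\delta_i=1$. This shows that a constant strategy is optimal against constant opponents exactly when it maximizes
$$\varphi^iP(\bar\pi)-\frac{\sigma^2}2(\pi^i)^2+\frac{\sigma^2}2\Big(1-\frac1{\delta_i}\Big)(\varphi^i)^2 .$$
Since $\pi^i=\varphi^i+b^i$, a constant profile is an equilibrium if and only if
$$q_i\in\operatorname*{argmax}_{x\in\mathbb R}\big\{U_{K_i}(y-q_i,x)-\sigma^2b^ix\big\},\qquad i=1,\dots,n. \tag{5.1}$$

If all $\theta_i$ vanish, this is the static game of Section 3, so Theorem 3.5 and Corollary 3.6 carry over. With relative concerns there is a new effect. Under CARA utility all $q_i$ have the same sign, by Lemma 3.1. Under CRRA utility they need not, and then one investor wants a higher drift while another wants a lower one.

**Proposition 5.1.** Suppose that for $g=0$ there is exactly one constant equilibrium, and that it satisfies $q_i>0>q_j$ for some $i,j$. Then there are smooth, strictly increasing functions $g$, with $\sup|g|+\sup|g'|$ arbitrarily small, for which no constant equilibrium exists.

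*Proof.* Let $\pi^0$ be the equilibrium for $g=0$, and let $y^0$ be its mean. Choose a smooth integrable $\phi:\mathbb R\to(0,1]$ that equals 1 on $[y^0-2,y^0+2]$. Set
$$g(y)=\varepsilon\int_0^y\phi(s)(1+\cos ks)\,ds .$$
Then $g$ and $g'$ are $O(\varepsilon)$, uniformly in $k$. A constant equilibrium satisfies
$$(K_l-g'(y))q_l+\sigma^2b^l=\mu+g(y),\qquad l=1,\dots,n.$$
For $g=0$ this linear system in $\pi$ characterizes constant equilibria, so it is invertible. Hence every constant equilibrium is within $O(\varepsilon)$ of $\pi^0$, uniformly in $k$. Fix $\varepsilon$ so small that $|y-y^0|\le1$ and that $q_i$ and $-q_j$ are bounded below by a positive constant.

By the first order condition, the gain of investor $l$ in (5.1) from the deviation $q_l+h$ is $(q_l+h)R(h)-(K_l/2-\beta)h^2$, where $\beta=g'(y)$. It is nonpositive for both $l=i$ and $l=j$. Thus $|R(h)|\le Ch^2$ for $|h|\le h_0$, with $C$ and $h_0$ independent of $k$. However, for $h=1/k$,
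$$R(h)+R(-h)=\frac{2\varepsilon}k(\cos1-1)\sin ky,\qquad R(h)-R(-h)=\frac{2\varepsilon}k(\sin1-1)\cos ky .$$
So $\sin ky$ and $\cos ky$ are both $O(1/k)$, which is impossible for large $k$. ∎

**Example 5.2.** The hypothesis holds for $n=2$, $\theta_1=0$, $\theta_2=1$ and $\delta_1>2$. Without impact, $q_1=\mu/K_1>0$ and $q_2=\mu(1-\delta_1/2)/K_2<0$.

## 6. Conclusion

For CARA investors with increasing price impact, the critical slope $\alpha_0$ of the linear model is the exact growth threshold for guaranteed existence. Below it, a constant equilibrium exists however irregular the continuous impact function is. From it onwards, bounded equilibria can disappear. For linear impact with slope exactly $\alpha_0$, an independent public signal restores existence precisely when the risk tolerances are not all equal. The guarantee below $\alpha_0$ rests on all investors wanting to move the drift in the same direction, and it can fail under CRRA utility when they do not.

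## References

[1] R. Amir and L. De Castro, *Nash equilibrium in games with quasi-monotonic best-responses*, Journal of Economic Theory **172** (2017), 220–246.

[2] N. Bäuerle and T. Göll, *Nash equilibria for relative investors with (non)linear price impact*, Mathematics and Financial Economics (2024), doi:10.1007/s11579-024-00356-0, arXiv:2303.18161.

[3] S. Campbell and M. Nutz, *Randomization in optimal execution games*, arXiv:2503.08833 (2025).

[4] D. Cass and K. Shell, *Do sunspots matter?*, Journal of Political Economy **91** (1983), 193–227.

[5] D. Cuoco and J. Cvitanić, *Optimal consumption choices for a 'large' investor*, Journal of Economic Dynamics and Control **22** (1998), 401–436.

[6] P. Dubey, O. Haimanko and A. Zapechelnyuk, *Strategic complements and substitutes, and potential games*, Games and Economic Behavior **54** (2006), 77–94.

[7] Z. Eksi and H. Ku, *Portfolio optimization for a large investor under partial information and price impact*, Mathematical Methods of Operations Research **86** (2017), 601–623.

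[8] G.-E. Espinosa and N. Touzi, *Optimal investment under relative performance concerns*, Mathematical Finance **25** (2015), 221–257.

[9] C. Frei and G. dos Reis, *A financial market with interacting investors: does an equilibrium exist?*, Mathematics and Financial Economics **4** (2011), 161–182.

[10] C. Harris, P. Reny and A. Robson, *The existence of subgame-perfect equilibrium in continuous games with almost perfect information: a case for public randomization*, Econometrica **63** (1995), 507–544.

[11] Y. Hu, P. Imkeller and M. Müller, *Utility maximization in incomplete markets*, Annals of Applied Probability **15** (2005), 1691–1712.

[12] N. S. Kukushkin, *Cournot oligopoly with "almost" identical convex costs*, working paper, Instituto Valenciano de Investigaciones Económicas (1993).

[13] D. Lacker and T. Zariphopoulou, *Mean field and $n$-agent games for optimal investment under relative performance criteria*, Mathematical Finance **29** (2019), 1003–1038.

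[14] M. McManus, *Equilibrium, numbers and size in Cournot oligopoly*, Yorkshire Bulletin of Economic and Social Research **16** (1964), 68–75.

[15] W. Novshek, *On the existence of Cournot equilibrium*, Review of Economic Studies **52** (1985), 85–98.

[16] J. Roberts and H. Sonnenschein, *On the existence of Cournot equilibrium without concave profit functions*, Journal of Economic Theory **13** (1976), 112–117.

[17] R. Selten, *Preispolitik der Mehrproduktenunternehmung in der statischen Theorie*, Springer, 1970.

[18] A. Tarski, *A lattice-theoretical fixpoint theorem and its applications*, Pacific Journal of Mathematics **5** (1955), 285–309.

[19] H. Zhang, *Mean-field quadratic BSDEs and related mean-field portfolio games of controls*, arXiv:2609.07909 (2026).
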